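# Universality of dissipative quantum reservoirs from a shift register

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum reservoir computing processes a time series by feeding it to a fixed open quantum system and training a function of the measured expectations. Chen, Nurdin and Yamamoto introduced reservoirs that combine two quantum channels with a random reset, and proved that this class approximates every fading memory map uniformly over inputs and times. Here we give a short constructive proof of their theorem. The class contains a shift register whose Pauli $Z$ expectations are exactly the most recent inputs, up to known factors. Universality then reduces to approximating a continuous function on a cube by a polynomial. One subsystem suffices, and its reset probability can be any prescribed number in $(0,1)$. Closing the register into a ring shows that the unitary subclass proposed for gate-model hardware is also universal, with only SWAP and Pauli $X$ gates between resets.

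## I. Introduction

Many learning tasks ask for an output sequence that depends on the history of an input sequence. Reservoir computing approaches them by letting a fixed dynamical system record the history and training only a memoryless readout [1, 2]. Fujii and Nakajima proposed quantum systems for this role [3]. A basic question about a class of quantum reservoirs (QRs) is whether it is universal, that is, whether its members approximate all input-output maps with fading memory. Chen and Nurdin established this for a class of dissipative spin systems [4]. Chen, Nurdin and Yamamoto then proved it for a class designed for noisy gate-model computers [5]. Their theorem is the subject of this paper.

The proof in [5] verifies the hypotheses of the Stone-Weierstrass theorem. Convergence and fading memory are derived from norm estimates for quantum channels and a lemma of [4]. Closure under sums and products comes from tensor products of reservoirs and a second lemma of [4]. To separate two inputs, the authors compute the matrix of a channel induced by a two-qubit Hamiltonian, expand the output as a power series, and use the fact that its zeros are isolated. The Stone-Weierstrass scheme was later applied to other quantum models [6, 7] and put in a general form by Monzani and Prati [8], where separation and algebraic closure remain hypotheses to be checked. Recent universality theorems treat different architectures, namely circuits with feedback [9], quantum Wiener systems [10] and an atom in front of a mirror [11]. For the class of [5], we know of no earlier proof simpler than the original.

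This paper makes two contributions. The first is a direct proof of the theorem of [5]. We write down a member of the class whose $i$-th qubit satisfies

$$\langle Z^{(i)}\rangle_l=(1-\epsilon)^i\,u_{l-i+1},$$

where $u$ is the input and $\epsilon$ is the reset probability. Every polynomial in finitely many past inputs is therefore realized exactly. This identity replaces both the algebra of reservoirs and the separation argument, including its Hamiltonian calculation and its complex analysis. No result of [4] or [5] is used. The second contribution is that a few more lines give universality of the unitary subclass proposed in [5] for hardware. The original proof does not cover that subclass, because its separating reservoir uses nonunitary channels.

The plan of following a delay line by a polynomial is classical. It is the nonlinear moving-average approximation of Boyd and Chua [12], which appears in reservoir computing as the universality of nilpotent linear reservoirs with polynomial readouts [13]. Classical delay-line and ring reservoirs were studied in [14], and universality of the latter in [15]. On the quantum side, injecting an input by replacing a qubit goes back to [3]. Registers that are rewritten with a window of recent inputs appear in [16], and quantum circuits for delay lines in [17]. What we add is the observation that the dynamics of [5], which receives one input at a time and must reset with positive probability, already contains an exact delay line.

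Sec. II defines fading memory maps and Sec. III describes the QR class. Sec. IV states the two theorems and gives the reservoirs that prove them. Sec. V concludes. Appendix A proves the main theorem and Appendix B treats the unitary subclass. Appendix C recalls a proof of the Weierstrass theorem on a cube, the only approximation theorem we use.

## II. Temporal information processing

Let $K$ be the set of sequences $u=(u_l)_{l\in\mathbb Z}$ with values in $[0,1]$, and let $K^-$ be the corresponding set of left-infinite sequences $(\ldots,u_{-1},u_0)$. An input-output (I/O) map $M$ sends each $u\in K$ to a real sequence. As in [5], all I/O maps are causal and time-invariant. Equivalently, there is a function $F:K^-\to\mathbb R$ with

$$M(u)_l=F(\ldots,u_{l-1},u_l)\qquad\text{for all } u\in K,\ l\in\mathbb Z. \tag{1}$$

A null sequence is a decreasing sequence $w=(w_0,w_1,\ldots)$ of positive numbers tending to zero. It defines a distance on $K^-$ by

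$$\|u-v\|_w=\sup_{j\ge0}\,w_j\,|u_{-j}-v_{-j}|.$$

The map $M$ has *$w$-fading memory* if $F$ is continuous for this distance.

## III. Quantum reservoir computing

A QR in the sense of [5] is a register of qubits divided into $N$ non-interacting subsystems. Its state is the tensor product of the subsystem states. All subsystems receive the same input, and the density operator of each obeys an equation of the form

$$\rho_l=(1-\epsilon)\bigl(u_lT_0+(1-u_l)T_1\bigr)\rho_{l-1}+\epsilon\sigma. \tag{2}$$

Here $T_0$ and $T_1$ are completely positive trace-preserving (CPTP) maps, $\sigma$ is a density operator, and $0<\epsilon\le1$. These data are fixed in time and may differ between subsystems. We write $a=1-\epsilon$ throughout.

Let $\langle Z^{(i)}\rangle_l$ be the expectation at time $l$ of the Pauli $Z$ operator on qubit $i$. The output of an $n$-qubit QR is

$$\overline y_l=h\bigl(\langle Z^{(1)}\rangle_l,\ldots,\langle Z^{(n)}\rangle_l\bigr), \tag{3}$$

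where the readout $h$ is a real polynomial of any degree. As the starting time tends to $-\infty$, the initial state is forgotten and Eqs. (2)–(3) define an I/O map $\overline M(u)_l=\overline y_l$; see Appendix A.1. We denote by $\mathcal M$ the class of all maps obtained in this way.

## IV. Universal quantum shift registers

The following is the universality theorem of [5], together with an extra conclusion, in its last sentence, that our proof supplies.

**Theorem 1 (Universality).** *Let $w$ be any null sequence. Every member of $\mathcal M$ has $w$-fading memory. For every $w$-fading memory map $M$ and every $\delta>0$, some $\overline M\in\mathcal M$ satisfies*

$$\sup_{u\in K}\ \sup_{l\in\mathbb Z}\ \bigl|M(u)_l-\overline M(u)_l\bigr|<\delta. \tag{4}$$

*The QR can be chosen with $N=1$ and with any prescribed $\epsilon\in(0,1)$.*

The approximating reservoir is a single $n$-qubit subsystem with

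$$T_0(\rho)=|0\rangle\langle0|\otimes{\rm Tr}_n(\rho),\qquad T_1(\rho)=\frac I2\otimes{\rm Tr}_n(\rho),\qquad \sigma=\Bigl(\frac I2\Bigr)^{\otimes n}, \tag{5}$$

where ${\rm Tr}_n$ is the partial trace over the last qubit. Each channel discards qubit $n$, moves the other qubits one place to the right, and prepares a fresh qubit in position 1. Both are therefore CPTP.

The input sets the $Z$ expectation of the fresh qubit. The shift carries this value down the register, and the reset only multiplies it by $a$ at each step. The readout can undo these factors and so has access to the last $n$ inputs. Fading memory ensures that these are all it needs when $n$ is large. The full proof is in Appendix A.

### A. The subclass implementable on gate-model devices

For implementation on hardware, Ref. [5] singles out the QRs with $T_j(\rho)=U_j\rho U_j^\dagger$ for fixed unitaries $U_0,U_1$. A unitary cannot discard the last qubit, so we return that qubit to the front. On $L$ qubits, let $S$ be the cyclic shift $S|b_1\cdots b_L\rangle=|b_Lb_1\cdots b_{L-1}\rangle$, which is a product of $L-1$ nearest-neighbor SWAP gates. Take

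$$U_0=X^{(1)}S,\qquad U_1=S,\qquad \sigma=\bigl(|0\rangle\langle0|\bigr)^{\otimes L}, \tag{6}$$

where $X^{(1)}$ flips the first qubit. On a long ring, a qubit is very likely to be reset before it completes a lap, so it returns almost fresh. Appendix B makes this precise and proves the following strengthening of Theorem 1.

**Theorem 2 (Universality of the unitary subclass).** *Fix $\epsilon\in(0,1)$ and a null sequence $w$. For every $w$-fading memory map $M$ and every $\delta>0$, there are a length $L$ and a polynomial readout for which the QR of Eq. (6) satisfies Eq. (4).*

## V. Conclusion

The reservoir class of Chen, Nurdin and Yamamoto is universal because it contains a delay line and allows polynomial readouts. The target map determines only the length of the register and the readout. The same holds for the unitary subclass, with a ring in place of the line.

The states of our reservoirs are diagonal in the computational basis once the initial condition is forgotten. Universality of this class thus requires neither coherence nor entanglement, and does not by itself indicate a quantum advantage. Like the theorem of [5], our results concern exact expectations. In an experiment, the rescaling by $a^{-i}$ would also amplify sampling errors. For the register of Eq. (5), the choice $\epsilon=1/(n+1)$ keeps all these factors below $e$.

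## Appendix A: Universality for fading memory maps

We first check that $\mathcal M$ is well defined and consists of fading memory maps. We then solve the shift register and prove the approximation statement.

### 1. The convergence and fading memory properties

**Lemma 1.** *For any QR, the state at time $l$ has a limit as the starting time tends to $-\infty$, and the limit is independent of the initial state. The resulting I/O map has $w$-fading memory for every null sequence $w$.*

*Proof.* Consider one subsystem and put $\Phi_l=u_lT_0+(1-u_l)T_1$. Applying Eq. (2) $m$ times gives

$$\rho_l=\epsilon\sum_{j=0}^{m-1}a^j\,\Phi_l\cdots\Phi_{l-j+1}\,\sigma\;+\;a^m\,\Phi_l\cdots\Phi_{l-m+1}\,\rho_{l-m},$$

where the $j=0$ summand is $\sigma$. Each $\Phi_l$ sends density operators to density operators, and these have trace norm one. Since $a<1$, the last term tends to zero and the sum converges as $m\to\infty$, uniformly in the input and the initial state. The limiting states satisfy Eq. (2) and are given by one function of $(\ldots,u_{l-1},u_l)$ for all $l$.

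This function is a uniform limit of polynomials in finitely many coordinates. Each coordinate is continuous on $K^-$, because $|u_{-j}-v_{-j}|\le\|u-v\|_w/w_j$. Hence every subsystem state is continuous on $K^-$, and so is the output in Eq. (3). ∎

### 2. The delay property

**Lemma 2.** *The QR of Eq. (5) satisfies $\langle Z^{(i)}\rangle_l=a^i\,u_{l-i+1}$ for all $u\in K$, $l\in\mathbb Z$ and $1\le i\le n$.*

*Proof.* The first qubit has $Z$ expectation $1$ after $T_0$ and $0$ after $T_1$. For $i\ge2$, both channels give qubit $i$ the previous reduced state of qubit $i-1$. All $Z$ expectations vanish in $\sigma$. Taking expectations in Eq. (2) therefore gives

$$\langle Z^{(1)}\rangle_l=a\,u_l,\qquad \langle Z^{(i)}\rangle_l=a\,\langle Z^{(i-1)}\rangle_{l-1}\quad(2\le i\le n).$$

The claim follows by induction on $i$. ∎

### 3. The universality property

*Proof of Theorem 1.* The first assertion is Lemma 1. For the approximation, let $F$ represent $M$ as in Eq. (1), and fix $\epsilon\in(0,1)$.

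Every sequence in $K^-$ has a coordinatewise convergent subsequence, by the diagonal argument. Since $w_j\to0$, this subsequence also converges in $\|\cdot\|_w$. Thus $K^-$ is compact and $F$ is uniformly continuous.

Setting all but the latest $n$ coordinates to zero moves any point of $K^-$ by at most $w_n$. We can therefore choose $n$ so that this changes $F$ by at most $\delta/3$. The function

$$f(x_1,\ldots,x_n)=F(\ldots,0,0,x_n,\ldots,x_1)$$

is continuous on $[0,1]^n$. By the Weierstrass theorem (Appendix C), some polynomial $P$ satisfies $|f-P|\le\delta/3$ on this cube. Consequently

$$\bigl|M(u)_l-P(u_l,\ldots,u_{l-n+1})\bigr|\le\frac{2\delta}3\qquad\text{for all }u\in K,\ l\in\mathbb Z. \tag{A1}$$

Give the QR of Eq. (5) the polynomial readout

$$h(z_1,\ldots,z_n)=P\bigl(z_1/a,\ z_2/a^2,\ \ldots,\ z_n/a^n\bigr).$$

By Lemma 2 its output is exactly $P(u_l,\ldots,u_{l-n+1})$, so Eq. (A1) implies Eq. (4). ∎

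## Appendix B: Universality of the unitary subclass

*Proof of Theorem 2.* Choose $n$ and $P$ as in Eq. (A1), and consider the QR of Eq. (6) with $L\ge n$. Let

$$p^{(i)}_l=\tfrac12\bigl(1-\langle Z^{(i)}\rangle_l\bigr)\in[0,1]$$

be the probability of finding qubit $i$ in $|1\rangle$. These probabilities vanish in $\sigma$. Both unitaries shift them cyclically, and $U_0$ then replaces the first by its complement. Equation (2) gives

$$p^{(1)}_l=a\,v_l,\qquad p^{(i)}_l=a\,p^{(i-1)}_{l-1}\quad(2\le i\le L),$$

where

$$v_l=u_l\bigl(1-p^{(L)}_{l-1}\bigr)+(1-u_l)\,p^{(L)}_{l-1}\in[0,1].$$

By induction, $p^{(i)}_l=a^i\,v_{l-i+1}$. In particular $p^{(L)}_{l-1}\le a^L$, and so

$$|v_l-u_l|=|1-2u_l|\;p^{(L)}_{l-1}\le a^L\qquad\text{for all }u\in K,\ l\in\mathbb Z.$$

Take the readout $P\bigl(p^{(1)}_l/a,\ldots,p^{(n)}_l/a^n\bigr)$, which is a polynomial in the $Z$ expectations. Its value is $P(v_l,\ldots,v_{l-n+1})$. The polynomial $P$ does not depend on $L$ and is uniformly continuous on $[0,1]^n$. For large $L$, the output is therefore within $\delta/4$ of $P(u_l,\ldots,u_{l-n+1})$ for all $u$ and $l$. With Eq. (A1), the total error is at most $11\delta/12$. ∎

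## Appendix C: Polynomial approximation on a cube

The Weierstrass theorem says that every continuous $f:[0,1]^n\to\mathbb R$ is a uniform limit of polynomials. For completeness we recall Bernstein's argument [18], which also makes the readout explicit.

Given $x\in[0,1]^n$ and $m\ge1$, let $\xi_1,\ldots,\xi_n$ be independent, with $m\xi_i$ binomially distributed with parameters $m$ and $x_i$. Then

$$P_m(x)=\mathbb E f(\xi)=\sum_{k\in\{0,\ldots,m\}^n}f(k/m)\prod_{i=1}^n\binom m{k_i}x_i^{k_i}(1-x_i)^{m-k_i}$$

is a polynomial in $x$. Given $\gamma>0$, choose $\eta>0$ such that $|f(x)-f(y)|\le\gamma$ whenever $\max_i|x_i-y_i|\le\eta$. Each $\xi_i$ has mean $x_i$ and variance at most $1/(4m)$. By Chebyshev's inequality and a union bound, the event $\max_i|\xi_i-x_i|>\eta$ has probability at most $n/(4m\eta^2)$. Hence

$$\sup_{x\in[0,1]^n}|P_m(x)-f(x)|\le\gamma+\frac{n\max|f|}{2m\eta^2},$$

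which is less than $2\gamma$ for large $m$.
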